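# ω-Categoricity Is Not Enough: Treewidth Lower Bounds for Infinite-Domain CSPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounding the treewidth $w$ of the primal graph is a standard way of making a constraint satisfaction problem (CSP) tractable. Bodirsky & Dalmau showed that the CSP of an ω-categorical structure with finite signature is solvable in polynomial time for each fixed $w$. Dabrowski, Jonsson, Ordyniak & Osipov obtained fixed-parameter tractability from the patchwork property and asked about the remaining ω-categorical structures. We show that their theorem does not extend to them. Unconditionally, some ω-categorical CSP is solvable in $f(w)\cdot n^{w+O(1)}$ time, while every algorithm for it needs $\Omega(n^{w-2})$ time for infinitely many $w$. The failure persists inside NP. If P ≠ NP, then some ω-categorical CSP in NP lies outside FPT and XP, both defined with computable bounds. Under the Exponential Time Hypothesis, $n^{O(w)}$ is the optimal running time of some ω-categorical CSP in NP, and so is $2^{O(w^\alpha)}\cdot n^{O(1)}$ for every rational $\alpha>1$. Finally, we prove that, up to fpt Turing reductions, ω-categorical CSPs parameterized by treewidth are exactly the non-uniformly fixed-parameter tractable problems.

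## 1. Introduction

An instance of CSP$(\mathbf B)$ consists of variables and constraints built from the relations of a structure $\mathbf B$. The task is to decide whether all constraints can be satisfied at once. Throughout this article, a *language* is a relational structure with finite signature, $n$ is the number of variables, and $w$ is the treewidth of the primal graph. For a language with a finite domain, dynamic programming solves the problem in $2^{O(w)}\cdot n^{O(1)}$ time [14].

Two general results are known for infinite domains. Bodirsky & Dalmau [3] proved that, for every ω-categorical language and every $w$, a Datalog program solves the instances of treewidth $w$ in $n^{O(w)}$ time. Dabrowski, Jonsson, Ordyniak & Osipov [11] considered languages defined from finitely many basic relations with the patchwork property and a decidable CSP. They proved that these problems are *fixed-parameter tractable* (fpt): one algorithm runs in $f(w)\cdot n^{O(1)}$ time for a computable $f$. They extended this to homogenisable model-complete cores and left the general ω-categorical case open [11, Section 7].

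Some ω-categorical CSPs are undecidable [4], so the question concerns decidable problems, and above all those in NP. It cannot be settled by W[1]-hardness, since each fixed treewidth admits its own linear-time algorithm (Proposition 4). The issue is whether one efficient algorithm can handle all treewidths.

We answer the question in the negative. We construct ω-categorical languages whose CSPs behave as follows, where ETH is the Exponential Time Hypothesis and $f$ is computable.

| Assumption | Upper bound | Lower bound | Theorem |
|---|---|---|---|
| none | $f(w)\cdot n^{w+O(1)}$ | $\Omega(n^{w-2})$ for infinitely many $w$ | 10 |
| P ≠ NP | in NP | no $f(w)\cdot n^{f(w)}$ | 12 |
| ETH | in NP, and $n^{O(w)}$ | no $f(w)\cdot n^{o(w)}$ | 12 |
| ETH | in NP, and $2^{O(w^\alpha)}\cdot n^{O(1)}$ | no $2^{o(w^\alpha)}\cdot n^{O(1)}$ | 14 |

In the last row, $\alpha>1$ is any rational number. The languages in the first three rows satisfy every hypothesis of the homogenisation theorem in [11, Section 6.2] except homogenisability. We also determine the whole range of possible complexities (Theorem 15).

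The closest earlier constructions concern classical complexity. Bodirsky & Grohe [4] found coNP-intermediate ω-categorical CSPs, assuming P ≠ NP. Gillibert et al. [15] found ones that are complete for classes of arbitrarily high complexity. Bodirsky et al. [2] recently gave stable examples that are decidable but outside NP.

From [4, 15] we take the idea of imposing infinitely many conditions, where the $k$th applies only in the presence of a clique-like gadget that grows with $k$. A small separator then sees only finitely many conditions, which preserves ω-categoricity. This does not give membership in NP, because a verifier would have to certify that large cliques are absent. Our main new ingredient is a replacement for cliques, which we call *blocks*. Blocks are preserved by homomorphisms and cannot cross small separators, yet all blocks of an instance are covered by polynomially many of them.

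After the preliminaries in Section 2, the article has three parts. The first (Section 3) records what ω-categoricity does provide. The second (Section 4) encodes any parameterized problem with finite slices as an ω-categorical CSP. The third (Sections 5 and 6) derives the lower bounds and the characterisation.

## 2. Preliminaries

### 2.1. Constraint Satisfaction

We view an instance $I$ of CSP$(\mathbf B)$ as a finite structure in the signature of $\mathbf B$, whose elements are the variables. It is *satisfiable* if it has a homomorphism to $\mathbf B$. We write $V(I)$ for its variables and $I[X]$ for the subinstance induced by $X\subseteq V(I)$. The *primal graph* joins two variables that occur in a common constraint, and the treewidth of $I$ is the treewidth of this graph.

An optimal tree decomposition can be found in $f(w)\cdot n$ time [7], and one of width at most $2w+1$ in $2^{O(w)}\cdot n$ time [19]. Every nonempty subgraph of a graph of treewidth $w$ has a vertex of degree at most $w$.

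A countable structure is *ω-categorical* if its automorphism group has finitely many orbits on $m$-tuples for every $m$. Every such structure has the same CSP as an ω-categorical model-complete core [1].

### 2.2. Gluing

An *$m$-boundaried instance* is an instance with $m$ distinct designated variables $x_1,\dots,x_m$. The instance $I\oplus J$ is obtained from disjoint copies of $I$ and $J$ by identifying corresponding designated variables and keeping all constraints.

Let $\mathcal C$ be a class of instances. Write $I\sim_m I'$ if
$$I\oplus J\in\mathcal C\iff I'\oplus J\in\mathcal C$$
for every $m$-boundaried $J$. We use the following criterion.

**Theorem 1** (Bodirsky, Hils & Martin [5]; see also [6]). *Let $\mathcal C$ be a nonempty class of instances over a finite signature. Suppose that $\mathcal C$ is closed under disjoint unions and contains every instance with a homomorphism to a member of $\mathcal C$. If $\sim_m$ has finitely many classes for every $m$, then $\mathcal C$ is the class of satisfiable instances of an ω-categorical language.*

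The criterion is usually phrased with primitive positive formulas. Allowing equalities in them makes no difference, since the designated variables can be identified in only finitely many ways.

We also need the composition theorem for monadic second-order logic (MSO); see [10].

**Theorem 2.** *If $\mathcal C$ is MSO-definable, then $\sim_m$ has finitely many classes for every $m$.*

### 2.3. Parameterized Complexity

A *parameterized problem* is a set $Q$ of pairs $(x,k)$, where $x\in\{0,1\}^*$ and $k\geq1$ is written in unary. Its $k$th *slice* is $Q_k=\{x:(x,k)\in Q\}$. We regard CSP$(\mathbf B)$ as the set of pairs $(I,w)$ where $I$ is satisfiable and has treewidth at most $w$.

A problem is in FPT if one algorithm decides it in $f(k)(|x|+2)^{O(1)}$ time, and in XP if one algorithm decides it in $f(k)(|x|+2)^{f(k)}$ time. In both cases $f$ must be computable. A problem is *non-uniformly fpt* if there is a constant $c$ such that each slice has its own $O(|x|^c)$-time algorithm. Downey & Fellows [13] showed that this is a weaker property than membership in FPT, even for decidable problems.

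An *fpt Turing reduction* is an fpt oracle algorithm whose queries have parameters bounded by a computable function of $k$. Steps are counted on multitape Turing machines, except that "linear time" refers to random access machines.

The ETH states that, for some $\varepsilon>0$, 3-Satisfiability with $\nu$ variables has no $O(2^{\varepsilon\nu})$-time algorithm. We use the standard bound for Clique [8] in the following form.

**Lemma 3.** *Under the ETH, there is a rational $\delta\in(0,1]$ such that, for every sufficiently large fixed $k$, $k$-Clique cannot be decided in $O(|x|^{\delta k})$ time.*

*Proof.* By sparsification [18], 3-colourability of $\nu$-vertex graphs has no $O(2^{\varepsilon\nu})$-time algorithm for some $\varepsilon>0$. Split the vertices into $k$ almost equal groups. Create a vertex for each proper colouring of a group, and join compatible colourings of different groups. The new graph has a $k$-clique exactly when the original graph is 3-colourable. For fixed $k$, its size and construction time are $O(2^{c\nu/k})$ for an absolute constant $c$. Take $\delta<\varepsilon/c$ and $k>c/\varepsilon$. ∎

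## 3. What ω-Categoricity Provides

The next statement combines the finiteness argument of [3] with standard facts about tree automata. We include it because it shows what form a counterexample must take.

**Proposition 4.** *Let $\mathbf B$ be an ω-categorical language. For each fixed $w$, CSP$(\mathbf B)$ is solvable in linear time on instances of treewidth at most $w$. Moreover, CSP$(\mathbf B)$ is in FPT if*

1. *the first-order theory of $\mathbf B$ is decidable, or*
2. *CSP$(\mathbf B)$ is decidable and the number of orbits of $m$-tuples is bounded by a computable function of $m$.*

*Proof.* From a tree decomposition we obtain, in linear time, a formula that is satisfiable in $\mathbf B$ exactly when the instance is [12]. It uses only the variables $x_0,\dots,x_w$, and it is built from atomic formulas and $\top$ by conjunction and existential quantification.

Every such formula defines a union of orbits of $(w+1)$-tuples, so only finitely many relations arise. Take these relations as the states of a deterministic bottom-up tree automaton, which accepts when the final relation is nonempty. Running this automaton takes linear time.

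It remains to compute a correct automaton from $w$. In the first case, start from the atomic formulas and $\top$. Apply the operations until no new relation appears, using the theory to test equivalence.

In the second case, we can compute a bound $b$ on the number of states. Search for an automaton with at most $b$ states that is correct on all formulas of height at most $b^2$. Its product with the true automaton has at most $b^2$ states, so it is correct on all formulas. ∎

The first case covers languages definable in the countable atomless Boolean algebra, which is the example left open in [11]. Together with Lemma 3, the proposition also shows that no ω-categorical CSP is W[1]-hard unless the ETH fails.

## 4. The Main Construction

Fix a parameterized problem $Q$ in which every slice is finite. Our signature has four binary symbols $\prec,T_0,T_1,T_\#$ and two unary symbols $\mathrm{In},\mathrm{Fin}$. The relation $\prec$ determines which sets of variables are inspected, and the other relations spell out words on those sets.

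### 4.1. Blocks

An instance is *acyclic* if $\prec$ has no directed cycle and no loop. Let $X\subseteq V(I)$. A *chain of $X$* is a subset of $X$ in which any two distinct elements are joined, in some direction, by a directed $\prec$-path in $I[X]$. A chain of $X$ is also a chain of every superset of $X$. In an acyclic instance, the chains of $X$ are the subsets of directed paths in $I[X]$.

**Definition 5.** Let $k\geq1$. A *$k$-separation* of $X$ is a pair $(X_1,X_2)$ such that

- (S1) $X_1$ and $X_2$ are proper subsets of $X$, and $X_1\cup X_2=X$;
- (S2) no $\prec$-constraint joins $X_1\setminus X_2$ and $X_2\setminus X_1$, in either direction;
- (S3) every chain of $X$ has at most $k$ elements in $X_1\cap X_2$.

The set $X$ is *$k$-tall* if it has a chain with $2k$ elements. It is a *$k$-block* if it is $k$-tall and has no $k$-separation.

The name follows Matula's highly connected subgraphs [21]. The difference is that (S3) measures a separator by its chains, so it may contain arbitrarily many variables. This is what makes the second part of the next lemma true.

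**Lemma 6.** *Let $Y$ be a $k$-block of $I$.*

1. *If $Y\subseteq X$ and $(X_1,X_2)$ is a $k$-separation of $X$, then $Y\subseteq X_1$ or $Y\subseteq X_2$.*
2. *If $h$ is a homomorphism from $I$ to an acyclic instance $J$, then $h(Y)$ is a $k$-block of $J$.*
3. *The treewidth of $I$ is at least $k$.*

*Proof.* If the first statement failed, $(Y\cap X_1,Y\cap X_2)$ would be a $k$-separation of $Y$.

For the second, note that $h$ maps directed paths in $I[Y]$ to directed walks in $J[h(Y)]$. Since $J$ is acyclic, $h$ maps each chain of $Y$ injectively to a chain of $h(Y)$. Thus $h(Y)$ is $k$-tall. Suppose it has a $k$-separation, and take the preimages of the two sides in $Y$. They satisfy (S1) because $h$ maps $Y$ onto $h(Y)$, (S2) because $h$ is a homomorphism, and (S3) because $h$ is injective on chains. This is a contradiction.

For the third, suppose the treewidth is below $k$. Then some $v\in Y$ has fewer than $k$ neighbours in $Y$. If $N$ is the set of these neighbours, then $(N\cup\{v\},\,Y\setminus\{v\})$ is a $k$-separation of $Y$, since $|Y|\geq2k$. ∎

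A *$k$-splitting tree* of $I$ is a rooted binary tree labelled by sets of variables. The root has label $V(I)$. Every inner node has a $k$-tall label, and the labels of its two children form a $k$-separation of it. By Lemma 6(1), every $k$-block is contained in the label of a leaf, and that label is $k$-tall.

A separation may copy almost all variables to both children, so these trees could seemingly be exponentially large. The next lemma rules this out, and it is the reason our problems stay in NP.

**Lemma 7.** *Every $k$-splitting tree of an instance with $n$ variables has at most $2n^3+1$ nodes.*

*Proof.* Call an inner node *lowest* if both its children are leaves. For each lowest node, choose a chain of its label with exactly $2k$ elements. For any node $t$, let $\ell_t$ be the number of lowest nodes in the subtree rooted at $t$. Let $d_t(v)$ be the number of those whose chosen chain contains $v$. With $0\log0=0$, we prove by induction that
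$$\sum_v d_t(v)\log d_t(v)\;\leq\;k\,\ell_t\log\ell_t. \tag{1}$$

Both sides vanish at leaves and at lowest nodes. Let $t$ be another node, and call its children $1$ and $2$. Then $\ell_t=\ell_1+\ell_2$ and $d_t=d_1+d_2$. The step is immediate if $\ell_1\ell_2=0$, so assume otherwise. Let $S$ be the intersection of the labels of the children, and put
$$\Delta(v)=d_t(v)\log d_t(v)-d_1(v)\log d_1(v)-d_2(v)\log d_2(v).$$

If $v\notin S$, then $d_1(v)=0$ or $d_2(v)=0$, so $\Delta(v)=0$. If $v\in S$, the log-sum inequality gives
$$\Delta(v)\leq d_1(v)\log\frac{\ell_t}{\ell_1}+d_2(v)\log\frac{\ell_t}{\ell_2}.$$
Each chosen chain below $t$ is a chain of the label of $t$. By (S3) it has at most $k$ elements in $S$, so $\sum_{v\in S}d_i(v)\leq k\ell_i$ for $i=1,2$. Hence
$$\sum_v\Delta(v)\leq k\,(\ell_t\log\ell_t-\ell_1\log\ell_1-\ell_2\log\ell_2).$$
Adding (1) for the two children proves (1) for $t$.

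Now let $t$ be the root and put $\ell=\ell_t$. If $\ell=0$, the tree has one node. Otherwise, the $n$ numbers $d_t(v)$ sum to $2k\ell$, so convexity and (1) give
$$2k\ell\log\frac{2k\ell}{n}\leq k\ell\log\ell.$$
It follows that $\ell\leq(n/2k)^2\leq n^2$.

Every inner node lies on a path from the root to a lowest node. Labels shrink strictly along such a path, so it has at most $n$ nodes. There are therefore at most $n^3$ inner nodes. ∎

### 4.2. Words

Regard $I[X]$ as a nondeterministic automaton over $\{0,1,\#\}$. Its states are the elements of $X$, and its transitions on a letter $a$ are given by $T_a$. The relations $\mathrm{In}$ and $\mathrm{Fin}$ give the initial and final states. Define
$$W_k(X)=\{y: I[X]\text{ accepts }1^k\#y\}.$$
We call $X$ *$k$-valid* if
$$W_k(X)\subseteq\{x\#x:x\in Q_k\}.$$
Subsets of $k$-valid sets are $k$-valid.

We write $x$ twice so that a valid set can contain only a few words. This is the fooling-set argument for automata [16].

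**Lemma 8.** *Given $I$, $X$ and $k$, one can in polynomial time either conclude that $X$ is not $k$-valid, or list at most $n$ binary strings $x_i$, each of length below $n$, such that $W_k(X)$ consists exactly of the words $x_i\#x_i$.*

*Proof.* Obtain an automaton for $W_k(X)$ by making the states reached on $1^k\#$ initial. Delete all states that lie on no accepting run.

If a cycle remains, then $W_k(X)$ contains $uz^iu'$ for all $i\geq0$, where $z$ is nonempty. These words cannot all have the form $x\#x$: repeating $z$ either repeats $\#$ or lengthens only one side. So $X$ is not $k$-valid.

Otherwise, all accepted words have length below $n$. Enumerate them by depth-first search over prefixes, keeping the set of reachable states. Every prefix with a nonempty set extends to an accepted word, so the delay is polynomial.

If a word not of the form $x\#x$ appears, then $X$ is not $k$-valid. If $n+1$ words of this form appear, then two of them, $x\#x$ and $x'\#x'$, have accepting runs in the same state just after $\#$. Then $x\#x'$ is accepted, and again $X$ is not $k$-valid. In the remaining case the enumeration yields the list. ∎

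### 4.3. The Language

We can now state the encoding theorem.

**Theorem 9.** *Let $Q$ be a parameterized problem with finite slices. There is a countably infinite ω-categorical model-complete core $\mathbf B_Q$, with two unary and four binary relations, that has the following properties.*

1. *From $(x,k)$ one can compute in polynomial time an instance with $2|x|+2k+4$ variables and treewidth $k+2$ that is satisfiable if and only if $(x,k)\in Q$.*
2. *CSP$(\mathbf B_Q)$ can be solved in $2^{O(w\log w)}\cdot n^{O(1)}$ time with $n^{O(1)}$ oracle queries $(x,k)$ to $Q$, each with $|x|\leq n$ and $k\leq w$.*
3. *If $Q$ is in NP, then CSP$(\mathbf B_Q)$ is in NP.*

*Proof.* Let $\mathcal C_k$ be the class of instances in which every $k$-block is $k$-valid. Let $\mathcal C$ be the class of acyclic instances that belong to $\mathcal C_k$ for all $k\geq1$.

**Claim 1.** *$\mathcal C$ is the class of satisfiable instances of an ω-categorical language.*

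We check the hypotheses of Theorem 1. Let $h:I\to J$ be a homomorphism with $J\in\mathcal C$. Then $I$ is acyclic. If $X$ is a $k$-block of $I$, then $h(X)$ is a $k$-block of $J$ by Lemma 6(2). Since $h$ preserves accepting runs, $W_k(X)\subseteq W_k(h(X))$. Thus $I\in\mathcal C$.

By Lemma 6(1), a block of a disjoint union lies in one of the two parts. Hence $\mathcal C$ is closed under disjoint unions.

Next, each $\mathcal C_k$ is MSO-definable. Reachability within a set is expressible in MSO, and therefore so is being a $k$-block. The set $X$ is $k$-valid exactly when all words accepted by $I[X]$ lie in
$$L_k=\{z: z\text{ does not begin with }1^k\#\}\ \cup\ \{1^k\#x\#x:x\in Q_k\}.$$
This language is regular because $Q_k$ is finite. Take a complete deterministic automaton for it, with initial state $q_0$ and transition function $\tau$. Validity then says that there are sets $Y_q\subseteq X$, one for each state $q$, such that

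- $\mathrm{In}\cap X\subseteq Y_{q_0}$;
- if $u\in Y_q$, $v\in X$ and $T_a(u,v)$, then $v\in Y_{\tau(q,a)}$;
- $Y_q\cap\mathrm{Fin}=\varnothing$ for every rejecting state $q$.

This is an MSO condition.

Now fix a boundary size $m$. Let $\mathcal C^-$ be the class of acyclic instances that lie in $\mathcal C_k$ for all $k<m$. Let $\mathcal C^+$ be the class of instances that lie in $\mathcal C_k$ for all $k\geq m$. Since $\mathcal C=\mathcal C^-\cap\mathcal C^+$, it suffices to show that $\sim_m$ has finitely many classes for each of these. For $\mathcal C^-$ this is Theorem 2.

For $\mathcal C^+$, let $K=I\oplus J$ and $k\geq m$. The pair $(V(I),V(J))$ is a $k$-separation of $V(K)$ unless one side is all of $V(K)$. In either case, every $k$-block of $K$ lies in $V(I)$ or in $V(J)$. Being a block and being valid depend only on the induced subinstance. Therefore
$$K\in\mathcal C^+\iff K[V(I)]\in\mathcal C^+\ \text{ and }\ K[V(J)]\in\mathcal C^+.$$

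The instance $K[V(I)]$ is $I$ together with some set $D$ of constraints on the boundary. The instance $K[V(J)]$ depends on $I$ only through the constraints of $I$ on the boundary. So the class of $I$ is determined by its boundary constraints and by the collection of sets $D$ whose addition to $I$ gives a member of $\mathcal C^+$. The signature is finite, so there are finitely many possibilities. This proves Claim 1.

Let $\mathbf B_Q$ be the model-complete core of the language from Claim 1. It is infinite, since it is acyclic and all directed $\prec$-paths map to it.

**Claim 2.** *Property 1 holds.*

Write $1^k\#x\#x=a_1\cdots a_r$, so that $r=2|x|+k+2$. Take the variables $u_0,\dots,u_k,v_0,\dots,v_r$ and the following constraints:

- $u_i\prec u_j$ for all $i<j$, and $u_i\prec v_j$ for all $i,j$;
- $v_{j-1}\prec v_j$ and $T_{a_j}(v_{j-1},v_j)$ for $1\leq j\leq r$;
- $\mathrm{In}(v_0)$ and $\mathrm{Fin}(v_r)$.

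This instance is acyclic. Its primal graph is a path together with $k+1$ universal vertices, so its treewidth is $k+2$.

The set $V$ of all variables is a chain with at least $2k$ elements. In any pair satisfying (S1) and (S2), each $u_i$ lies on both sides, which violates (S3). Thus $V$ is a $k$-block.

The only accepted word is $1^k\#x\#x$. Hence $W_k(V)=\{x\#x\}$ and $W_j(V)=\varnothing$ for $j\neq k$. The instance therefore belongs to $\mathcal C$ if and only if $x\in Q_k$.

**Claim 3.** *Property 2 holds.*

Reject if $I$ is not acyclic. Compute a tree decomposition of width $w'\leq2w+1$. By Lemma 6(3), only the values $k\leq w'$ need attention.

We first show how to find a $k$-separation of a set $X$. Give each $v\in X$ a side $s(v)\in\{\mathsf L,\mathsf M,\mathsf R\}$ and a number $c(v)\in\{0,\dots,k\}$. Put $e(v)=1$ if $s(v)=\mathsf M$, and $e(v)=0$ otherwise. Require $c(v)\geq e(v)$ for all $v$. For every constraint $u\prec v$ in $I[X]$, require
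$$\{s(u),s(v)\}\neq\{\mathsf L,\mathsf R\}\qquad\text{and}\qquad c(v)\geq c(u)+e(v).$$

Suitable numbers exist exactly when every directed path in $I[X]$ has at most $k$ variables with side $\mathsf M$. So the $k$-separations correspond to the side assignments of solutions that use both $\mathsf L$ and $\mathsf R$, with $\mathsf M$ marking the intersection. Try all choices of one variable with side $\mathsf L$ and one with side $\mathsf R$. Each choice leaves a CSP with domain size $3(k+1)$ on a subgraph of the primal graph. Dynamic programming solves it in $2^{O(w\log w)}\cdot n^{O(1)}$ time.

For each $k\leq w'$, grow a $k$-splitting tree until no $k$-tall leaf has a $k$-separation. By Lemma 7, this takes $O(n^3)$ searches. The $k$-tall leaves are now $k$-blocks, and every $k$-block is contained in one of them. Hence $I\in\mathcal C_k$ exactly when all these leaves are $k$-valid.

We test this with Lemma 8 and one query for each listed string. Queries arise only when a $k$-block exists, so they satisfy $k\leq w$.

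**Claim 4.** *Property 3 holds.*

The verifier first checks acyclicity. For each $k\leq n/2$, it guesses a $k$-splitting tree, which has polynomial size by Lemma 7. Tallness and (S3) can be checked by longest-path computations in an acyclic digraph. For each $k$-tall leaf, the verifier runs Lemma 8 and rejects if the leaf is reported invalid. Otherwise it guesses and checks a witness for $(x_i,k)\in Q$ for every listed string $x_i$.

If the verifier accepts, every $k$-block lies in a $k$-valid leaf, so $I\in\mathcal C$. Conversely, if $I\in\mathcal C$, it can guess trees in which every $k$-tall leaf is a $k$-block, and all checks then succeed. ∎

## 5. Tight Lower Bounds

By Theorem 9, it remains to find hard problems with finite slices. These exist because the size of a finite slice need not have a computable bound.

### 5.1. Unconditional Bounds

**Theorem 10.** *There are ω-categorical languages $\mathbf B_1$ and $\mathbf B_2$ with decidable CSPs such that the following hold.*

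1. *CSP$(\mathbf B_1)$ is solvable in $f(w)\cdot n^{w+O(1)}$ time for a computable $f$. For every algorithm solving it, there are infinitely many $w$ for which it takes $\Omega(n^{w-2})$ time on an infinite family of instances of treewidth $w$.*
2. *The same lower bound holds for CSP$(\mathbf B_2)$ with $2^{\Omega(n)}$ in place of $\Omega(n^{w-2})$.*

*Proof.* Let $M_1,M_2,\dots$ be a computable list of machines in which every machine occurs infinitely often. Put $t(k,N)=N^k$ for the first statement and $t(k,N)=2^N$ for the second.

Let $N_k$ be the least $N\geq1$ such that $M_k$ rejects $(1^N,k)$ within $t(k,N)$ steps. Set $Q_k=\{1^{N_k}\}$ if this number exists, and $Q_k=\varnothing$ otherwise. We use the language $\mathbf B_Q$.

Membership of $(1^N,k)$ in $Q$ is decided by at most $N$ clocked simulations. When $t(k,N)=N^k$, they take $f(k)N^{k+2}$ time for a computable $f$. Theorem 9(2) gives decidability and the upper bound.

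Take any algorithm for CSP$(\mathbf B_Q)$ and compose it with the reduction in Theorem 9(1). The resulting machine $M$ decides $Q$, and $M=M_k$ for infinitely many $k$. For such $k$, the number $N_k$ cannot exist, since $M$ would then reject a member of $Q$. So $Q_k$ is empty, and $M$ takes more than $t(k,N)$ steps to reject $(1^N,k)$ for every $N\geq1$.

The reduction takes polynomial time with an exponent independent of $k$. It produces instances with $n=2N+2k+4$ and $w=k+2$. Both lower bounds follow for all sufficiently large such $k$. ∎

This does not conflict with [3], where a separate Datalog program is chosen for each width. It shows that those programs cannot in general be replaced by one algorithm, even when the CSP is decidable.

### 5.2. Bounds Inside NP

To stay in NP, we cut each slice of a hard problem down to a finite range of input lengths. The method is Ladner's delayed diagonalisation [20].

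**Lemma 11.** *Let $P$ be a decidable parameterized problem and let $t(a,k,N)$ be computable. Suppose that, for all $k\geq k_0$ and all $a$, no machine decides $(x,k)\in P$ within $t(a,k,|x|)$ steps for all but finitely many $x$.*

*Then there is a set $Z$ of pairs $(k,N)$, decidable in time polynomial in $k+N$, such that*
$$Q=\{(x,k)\in P:(k,|x|)\in Z\}$$
*has finite slices and the following property. For every machine $M$ and every computable $f$, there are infinitely many $k$ such that, for some $x$, the machine $M$ fails to decide $(x,k)\in Q$ within $t(f(k),k,|x|)$ steps.*

*Proof.* Fix a computable list $(M_k,F_k)$ of pairs of machines in which every pair occurs infinitely often. Let $\Pi$ be a machine that works in two phases on input $k\geq k_0$.

1. It runs $F_k$ on $k$. If this halts, let $a$ be the output and let $s$ be the number of steps that $\Pi$ has used so far.
2. It writes down the strings $x$ with $|x|\geq s$ in order of length. It halts at the first one for which $M_k$ fails to decide $(x,k)\in P$ within $t(a,k,|x|)$ steps.

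By hypothesis, the second phase always ends. Put $(k,N)$ in $Z$ if $k\geq k_0$, the first phase ends within $N$ steps, and $\Pi$ does not halt in fewer than $N$ steps. This can be tested by running $\Pi$ for $N$ steps. For each $k$, either the first phase never ends or $\Pi$ halts. Hence $Q_k$ is finite.

Consider any of the infinitely many $k\geq k_0$ for which $M_k=M$ and $F_k$ computes $f$. Let $x$ be the string found in the second phase. Its length is at least $s$ and at most the total running time of $\Pi$. So $(k,|x|)\in Z$, and $P$ and $Q$ agree on $(x,k)$. Thus $M$ also fails for $Q$ on this input. ∎

**Theorem 12.**

1. *If P ≠ NP, there is an ω-categorical language whose CSP is in NP but not in XP. Consequently, all ω-categorical CSPs in NP are fpt if and only if P = NP.*
2. *Under the ETH, there is an ω-categorical language whose CSP is in NP and solvable in $n^{O(w)}$ time, but not in $g(w)\cdot n^{o(w)}$ time for any computable $g$.*

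*Proof.* For the first statement, let every slice of $P$ be Satisfiability, and let $t(a,k,N)=(N+2)^a$. Lemma 11 applies if P ≠ NP. The resulting problem $Q$ is in NP, and so is CSP$(\mathbf B_Q)$.

An XP algorithm for this CSP, combined with Theorem 9(1), would decide $Q$ in $(|x|+2)^{f(k)}$ steps for a computable $f$. This contradicts the lemma. If instead P = NP, then every CSP in NP is trivially fpt.

For the second statement, let $P$ be Clique and let $t(a,k,N)=a(N+2)^{\lfloor\delta k\rfloor}$, with $\delta$ from Lemma 3. Again Lemma 11 applies, and CSP$(\mathbf B_Q)$ is in NP. Each query in Theorem 9(2) can be answered by exhaustive search in $n^{O(w)}$ time. Since $w<n$, the total time is $n^{O(w)}$.

Suppose an algorithm runs in $g(w)\cdot n^{h(w)}$ time with $g$ computable and $h(w)=o(w)$. For large $k$ we have $h(k+2)\leq\lfloor\delta k\rfloor$. The instances from Theorem 9(1) have $n\leq(2k+4)(|x|+2)$. Hence $Q$ is decided within $t(f(k),k,|x|)$ steps for a computable $f$ and all large $k$. This contradicts Lemma 11. ∎

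Theorem 12 excludes computable bounds. An assumption from proof complexity excludes arbitrary bounds, and it gives an example defined without diagonalisation.

The problem $p$-Halt asks, given a nondeterministic machine and a number $N$ in unary, whether the machine accepts the empty input within $N$ steps. Chen & Flum [9] proved that it has an algorithm running in polynomial time for each fixed machine if and only if a p-optimal propositional proof system exists.

**Theorem 13.** *If there is no p-optimal propositional proof system, then some ω-categorical CSP in NP has no algorithm that runs in polynomial time for every fixed treewidth.*

*Proof.* Let the positive integers encode nondeterministic machines. Put $(1^N,k)$ in $Q$ if machine $k$ accepts the empty input within $N$ steps, but a fixed deterministic breadth-first simulation finds no accepting run during its own first $N$ steps. This problem is in NP. Its slices are finite, because the simulation eventually finds an accepting run if one exists.

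To solve $p$-Halt, run the simulation for $N$ steps. Accept if it finds an accepting run, and otherwise ask whether $(1^N,k)\in Q$. By Theorem 9(1), an algorithm for CSP$(\mathbf B_Q)$ that is polynomial for each treewidth would make this procedure polynomial for each machine. ∎

The calculi studied in [11] have running times with the factors $2^{O(w\log w)}$ and $2^{O(w^2)}$. Our last bound shows that fractional exponents also occur among ω-categorical CSPs in NP.

**Theorem 14.** *For every rational $\alpha>1$, there is an ω-categorical language whose CSP is in NP and solvable in $2^{O(w^\alpha)}\cdot n^{O(1)}$ time, but not in $2^{o(w^\alpha)}\cdot n^{O(1)}$ time unless the ETH fails.*

*Proof.* Let $Q_k$ consist of the canonical encodings of satisfiable sets of clauses, each with at most three literals, over the variables $z_1,\dots,z_{\lfloor k^\alpha\rfloor}$. Then $Q$ is in NP and has finite slices. Each query in Theorem 9(2) takes $2^{w^\alpha}\cdot n^{O(1)}$ time, which gives the upper bound.

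For a formula with $\nu$ variables, apply Theorem 9(1) with $k=\lceil\nu^{1/\alpha}\rceil$. The resulting instance has polynomial size and $w^\alpha=O(\nu)$. A faster algorithm would therefore solve 3-Satisfiability in $2^{o(\nu)}$ time. ∎

## 6. The Range of ω-Categorical CSPs

Proposition 4 shows that every ω-categorical CSP is non-uniformly fpt. We now prove that, up to reductions, this is the only restriction.

**Theorem 15.** *A parameterized problem is equivalent under fpt Turing reductions to the CSP of an ω-categorical language, parameterized by treewidth, if and only if it is non-uniformly fpt.*

*Proof.* Suppose that $P$ reduces to such a CSP. For fixed $k$, the reduction asks only about instances of bounded treewidth. Proposition 4 answers these queries in time polynomial with an exponent independent of $k$. Hence $P$ is non-uniformly fpt.

Conversely, suppose every slice of $P$ is decidable in $O(|x|^c)$ time. By Theorem 9(1) and (2), it suffices to find an equivalent problem with finite slices. We guess an algorithm for each slice, as in Gold's identification by enumeration [17], and record only the mistakes.

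Take a standard list $M_1,M_2,\dots$ in which every machine occurs infinitely often. Let $A_i$ be the set of strings $x$ that $M_i$ accepts within $i(|x|+1)^c$ steps. Membership in $A_i$ is decidable in time polynomial in $i+|x|$, and every slice $P_k$ equals some $A_i$.

Let $i(k,N)$ be the least $i\leq N$ such that $A_i$ and $P_k$ agree on all strings of length below $\log_2(N+1)$. If there is none, put $i(k,N)=1$. There are $O(N)$ such strings, and all are shorter than $N$. Define
$$Q=\{(x,k):x\text{ belongs to exactly one of }P_k\text{ and }A_{i(k,|x|)}\}.$$

Fix $k$ and let $i^*$ be least with $A_{i^*}=P_k$. Every smaller index is refuted by some string. Thus $i(k,N)=i^*$ for all large $N$, and $Q_k$ is finite.

With an oracle for $P_k$, we can compute $i(k,|x|)$ and decide $(x,k)\in Q$ in polynomial time.

For the other direction, we use an oracle for $Q_k$ to reconstruct $P_k$ on all strings $y$ of length below $\log_2(|x|+1)$, in order of length. The index $i(k,|y|)$ depends only on values already reconstructed. One query to $Q_k$ then determines whether $y\in P_k$. Finally we treat $x$ in the same way. This takes polynomial time, and both reductions preserve the parameter. ∎

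## 7. Discussion and Future Research

The fpt theorem of Dabrowski et al. extends to all ω-categorical languages with a decidable first-order theory. It does not extend to all those with a decidable CSP, nor to all those with a CSP in NP unless P = NP. For general ω-categorical languages, non-uniform fixed-parameter tractability is the exact limit.

By Proposition 4, the orbit counts of a decidable counterexample cannot have a computable bound. This explains why our languages encode computations. It would be interesting to know whether a counterexample can be stable, perhaps by building on [2].

We find separations by dynamic programming when the treewidth is bounded, and we guess them otherwise. A variant of blocks whose separations can always be found in polynomial time would remove the factor $2^{O(w\log w)}$ from Theorem 9. This would extend Theorem 14 to exponents $0<\alpha\leq1$.

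Finally, our construction imposes infinitely many conditions. We do not know whether a fractional exponent as in Theorem 14 can occur for a language definable in a finitely bounded homogeneous structure.
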